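# The Optimal Rationality Ratio of Learning Algorithms in Repeated Games on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is $c$-rational if no agent can multiply its payoff by more than $c$ by abandoning the algorithm while the others follow it. We determine the least achievable $c$ when agents observe each other's actions but not each other's payoffs, for every pattern of interaction. If a directed graph records whose actions affect whose payoffs, the least $c$ is exactly the fractional dichromatic number of that graph. If some payoff functions are public, and their owners can be punished with correlated actions, the same formula holds after those agents are deleted. A perfectly rational algorithm then exists if and only if every directed cycle contains a public agent. The optimum is attained by an explicit turn-taking algorithm. The lower bound holds even if agents know their own payoffs and can use a mediator. Finally, for strongly connected networks, we determine the price of following a conventional algorithm such as fictitious play in all but an $\varepsilon$ fraction of the rounds. Up to a factor $1-\varepsilon$, it is $1/\varepsilon$ times a second covering number of the graph.

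## 1 Introduction

When a designer hands a learning algorithm to several self-interested agents, its guarantees in self-play matter only if the agents are willing to run it. Brafman and Tennenholtz (2004) formalized this requirement as *learning equilibrium*: whichever game is being played, no agent should profit from switching algorithms. They showed that it can be met under perfect monitoring, where all payoffs are observed. They also showed that it can fail under *imperfect monitoring*, where an agent sees all actions but only its own payoff.

Bajaj et al. (2024) proposed measuring such failures by the *rationality ratio*, the factor that a deviator can gain. They showed that it is unbounded for fictitious play and regret matching, and gave rational variants of both under perfect monitoring and a minimax condition. They left open the design of algorithms with a bounded ratio under imperfect monitoring, for the classes of games that admit them.

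We solve this problem, with the optimal constant, for every class of games defined by a network (Kearns et al., 2001). Let $D$ have an arc $j\to i$ when the action of $j$ may affect the payoff of $i$. Let $P$ be the set of agents whose payoffs are private. Our main result (Theorem 4.2) is that the best possible rationality ratio is

$$\vec\chi(D[P]),$$

the fractional number of acyclic sets needed to cover $P$. Thus the incentive to deviate is governed by the feedback cycles among the private agents. With all payoffs private, the ratio is $n/(n-1)$ on a directed ring of $n$ agents and at most $2$ on any bipartite network. It is at most $d+1$ whenever each payoff depends on at most $d$ other agents.

The main difficulty is the lower bound on a long directed cycle. There, no two agents affect each other, and all agents but the deviator may pool what they know. We construct games in which someone on the cycle must lose, although the pooled information never suffices to make a chosen agent lose. The construction places a one-time pad (Shannon, 1949) and authentication checks (Gilbert et al., 1974) inside the payoff functions.

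Our second result concerns algorithms that must also converge in self-play. Theorem 4.6 of Bajaj et al. states that some classes of two-agent games admit no bounded ratio under imperfect monitoring. Its proof supposes that self-play converges to the stage-game equilibrium. That hypothesis cannot be dropped, since our algorithm is $2$-rational on all two-agent games. We quantify its cost on every strongly connected network: being at equilibrium in a $1-\varepsilon$ fraction of the rounds costs a ratio of about $\kappa(D)/\varepsilon$, for an explicit parameter $\kappa$ (Theorems 3.5 and 4.4).

A learning equilibrium is an ex post equilibrium (Ashlagi et al., 2006), so the closest earlier work is on repeated games with privately known payoffs. For two agents, equilibria exist when only one has private information (Shalev, 1994) and can fail to exist when both do (Koren, 1992). Hörner and Lovo (2009) and Hörner et al. (2011) characterize belief-free equilibrium payoffs, and the latter give conditions on the information structure for existence. These results concern exact equilibrium and do not involve the influence network. Our lower bound uses the classical device of averaging over types against a non-revealing strategy (Aumann and Maschler, 1995). The acyclic case of our upper bound is in the spirit of best-response mechanisms (Nisan et al., 2011). Schipper (2022) and Shah and Marden (2026) prove qualitative conflicts between incentives and convergence. Collina et al. (2026) study the different goal of making a static strategy optimal against a group of learners.

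Section 2 sets up the model. Section 3 gives the lower bounds and Section 4 the matching algorithms. Section 5 evaluates the formulas on standard networks, and Section 6 lists what remains open. Proofs appear in the appendices.

## 2 Model and Definitions

Let $N=\{1,\dots,n\}$, and let $D$ be a directed graph on $N$ without loops. An undirected edge stands for two opposite arcs. Write $\Gamma_i$ for the set consisting of $i$ and its in-neighbors.

**Definition 2.1 (Stage Game on a Network).** A stage game on $D$ consists of finite action sets $A_i$ with $|A_i|\ge2$, and payoff functions $\mathcal R_i:\prod_jA_j\to(0,\infty)$ such that $\mathcal R_i(a)$ depends only on $(a_j)_{j\in\Gamma_i}$.

The stage game is repeated forever. Each agent knows $D$, the action sets and its own index. After each round it observes the joint action and its own payoff.

The payoff functions of a set $Q\subseteq N$ of *public* agents are known to everyone from the start. Those of the *private* agents $P=N\setminus Q$ are initially known to nobody. For each $j\in Q$, we assume that the other agents share a source of randomness hidden from $j$. The principal case is $Q=\emptyset$. It is the imperfect monitoring model of Bajaj et al. (2024), and it involves no shared randomness.

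An algorithm $\mathcal A$ prescribes a possibly randomized action for each agent, given that agent's information. Let $U_i^T(\mathcal A',\mathcal A)$ be the expected average payoff of agent $i$ over $T$ rounds when it uses $\mathcal A'$ and everyone else uses $\mathcal A$.

**Definition 2.2 (Rationality Ratio).** The algorithm $\mathcal A$ is *$c$-rational* on $(D,Q)$ if

$$\limsup_{T\to\infty}\frac{U_i^T(\mathcal A',\mathcal A)}{U_i^T(\mathcal A,\mathcal A)}\le c\tag{1}$$

for every stage game on $D$, every agent $i$ and every $\mathcal A'$. It is *perfectly rational* if $c=1$. The infimum of the achievable values of $c$ is denoted $c^*(D,Q)$.

As in Bajaj et al., the quantifiers allow the deviation to depend on the game. Those authors take the lower limits of the numerator and denominator separately. We call an algorithm that meets their condition *weakly $c$-rational*. Condition (1) implies theirs, and the two agree when the averages converge. We use (1) because a lower limit can ignore a deviation that is highly profitable at infinitely many horizons. Only the lower bound in Theorem 3.1 depends on this choice.

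Two graph parameters will appear. Let $\mathcal F$ be a family of subsets of a finite set $S$ that is closed under taking subsets and contains all singletons. Its *fractional covering number* $\tau$ is the least ratio $K/b$ for which some list of $K$ members of $\mathcal F$, with repetition allowed, contains each element exactly $b$ times. This is the value of a rational linear program, so the minimum is attained. By duality there are weights $w_i\ge0$ with

$$\sum_{i\in S}w_i=\tau,\qquad \sum_{i\in I}w_i\le1\quad\text{for all }I\in\mathcal F.\tag{2}$$

**Definition 2.3 (Covering Numbers).** A set of agents is *acyclic* if it contains no directed cycle, including cycles of length two. It is *separated* if its members have pairwise disjoint sets $\Gamma_i$. The fractional covering numbers of the acyclic sets and of the separated sets are denoted $\vec\chi(D)$ and $\kappa(D)$. For a graph without vertices we set $\vec\chi=1$.

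The parameter $\vec\chi$ is the fractional version of the dichromatic number of Neumann-Lara (1982); see Mohar and Wu (2016). On an undirected graph it is the fractional chromatic number.

## 3 Unavoidable Irrationality under Imperfect Monitoring

Our first result applies to all algorithms, however they behave in self-play.

**Theorem 3.1.** *Let $P\neq\emptyset$ and $c<\vec\chi(D[P])$. There is a finite family of games on $D$ with the following property. For every algorithm and every horizon $T$, some agent in some game of the family obtains at least $c$ times its self-play payoff by playing one constant action. Consequently,*

$$c^*(D,Q)\ge\vec\chi(D[P]).$$

*This remains true if agents know their own payoff functions in advance and can communicate through a trusted mediator.*

The proof works round by round, so it also applies at every discount factor. It bounds the weak ratio as well, provided that average payoffs against constant actions converge.

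The games are built from the following object.

**Definition 3.2 (Secure Contest).** A *contest* on a directed graph consists of finite action sets, a finitely supported random vector of types $\theta=(\theta_i)$, and actions $a_i^*=a_i^*(\theta)$. It also specifies indicators $W_i(\theta_i,a)\in\{0,1\}$ that depend on $a$ only through $\Gamma_i$. Agent $i$ *wins* when $W_i=1$. The contest is *$\delta$-secure* if, for every $i$ and every fixed $a_{-i}$,

$$\Pr\big[W_i(\theta_i,a_i^*,a_{-i})=0\ \big|\ \theta_{-i},a_i^*\big]\le\delta.\tag{3}$$

In a secure contest the others can rarely stop agent $i$ from winning, even after they pool their types and see its action.

**Lemma 3.3.** *For every $\ell\ge2$ and every prime $p$, there is a $(2/p)$-secure contest on the directed cycle of length $\ell$ in which, for all types and all joint actions, some agent loses.*

The idea is that agent 1 holds a secret, and loses if the secret comes back to it around the cycle. To win, it must send the secret encrypted under one of $p$ keys. Each later agent, in order to win, must forward any message that passes its private check. One key has been withheld from agent 2, who loses if that key is used. So somebody always loses.

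A deviating agent 1 uses the withheld key, and the others cannot recover the secret. Any other deviator plays the secret itself. To hurt it, the rest would have to forge a message or guess which key was withheld.

The next result shows that a cycle rules out perfect rationality already in the smallest games, and under the weak definition.

**Theorem 3.4.** *If $D[P]$ contains a directed cycle, then no algorithm is weakly $1$-rational on $(D,Q)$, even for games with two actions per agent.*

We now impose a convergence requirement. Call a game *solvable* if repeatedly removing actions that are strictly dominated by another action leaves a single profile $e$. This profile is then the unique Nash equilibrium. An algorithm is *$\varepsilon$-convergent* if its self-play in every solvable game on $D$ satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[a^t=e]\ge1-\varepsilon .$$

**Theorem 3.5.** *Let $D$ be strongly connected, $n\ge2$, $Q=\emptyset$ and $0\le\varepsilon<1$. If an $\varepsilon$-convergent algorithm is weakly $c$-rational, then*

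$$c\,\varepsilon\ge(1-\varepsilon)\,\kappa(D).$$

For $\varepsilon=0$ no finite $c$ is possible. With two agents, this recovers the impossibility that the argument of Bajaj et al. establishes.

## 4 Rational Learning Algorithms

We give two algorithms, which match Theorems 3.1 and 3.5. The first uses the division into exploration, exploitation and punishment found in Brafman and Tennenholtz (2004) and Bajaj et al. (2024). The new issue is how to punish an agent whose payoffs are never seen.

### 4.1 Rational Turn-Taking

Fix acyclic sets $I_1,\dots,I_K\subseteq P$ that contain each private agent exactly $b$ times, where $K/b=\vec\chi(D[P])$. If $P=\emptyset$, take $K=b=1$. Order each $I_k$ so that all arcs inside it point forward.

Every round belongs to a *slot* $k\in\{1,\dots,K\}$. A private agent is *active* in slot $k$ if it lies in $I_k$, and *passive* otherwise. Its first action is called its *default*. We first describe Rational Turn-Taking (R-TT) for $Q=\emptyset$.

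**Exploration Sub-Phase.** For each slot $k$, the active agents take turns in the fixed order. On its turn, agent $j$ tries each of its actions once. Meanwhile, earlier members of $I_k$ play the actions they have chosen for slot $k$, and all others play their defaults. Agent $j$ then chooses for slot $k$ the first action that paid the most. Passive agents choose their defaults. This sub-phase runs to its end even if a deviation is observed.

**Exploitation Sub-Phase.** The agents cycle through the $K$ slots, playing their chosen actions.

**Punishment Phase.** A private agent commits a *violation* if it plays a non-default action while passive, in either sub-phase. It also commits one if it plays different actions in two exploitation rounds of the same slot. Once exploration is over and a violation has occurred, let $i$ be the first violator, with ties broken by index. From then on, the agents cycle through only the $b$ slots in which $i$ is active.

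The punishment confines the deviator to slots in which it was already best responding. Its effect is therefore bounded without any knowledge of the deviator's payoffs.

**Public Agents.** For $j\in Q$, let $y_j$ be a commonly agreed mixed action attaining

$$v_j=\max_{y_j}\min_{a_{-j}}\mathcal R_j(y_j,a_{-j}).$$

By the minimax theorem, some joint distribution $z_j$ of the other agents' actions holds every action of $j$ to at most $v_j$. Put $y=\prod_{j\in Q}y_j$. For $i\in P$, put $\bar{\mathcal R}_i(a_P)=\mathcal R_i(a_P,y)$. These payoffs define a game on $D[P]$, and the private agents run the procedure above on it, with four changes.

1. Each exploration round is repeated once for every joint action of $Q$. The exploring agent evaluates $\bar{\mathcal R}$ by taking the $y$-weighted average of its payoffs.
2. In the $r$th exploitation cycle, $Q$ plays the $r$th term of an agreed deterministic sequence with limiting frequencies $y$.
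3. While a private agent is punished, each $j\in Q$ samples from $y_j$ independently in every round.
4. Any departure by a public agent $j$ from its schedule is a violation. It is punished by sampling from $z_j$ independently in every round.

Let $x^k$ be the profile that the private agents choose for slot $k$ in self-play. Acyclicity prevents an active agent from manipulating what its in-neighbors learn.

**Lemma 4.1.** *Let $i\in I_k$. Then $x_i^k$ maximizes $\bar{\mathcal R}_i(\cdot,x_{-i}^k)$. Moreover, if all agents other than $i$ follow R-TT, then every private in-neighbor $j$ of $i$ chooses $x_j^k$ for slot $k$, whatever $i$ does.*

This leads to the main result.

**Theorem 4.2.** *For every $D$ and $Q$, Algorithm R-TT is $\vec\chi(D[P])$-rational. Hence the optimal ratio is attained, and*

$$c^*(D,Q)=\vec\chi(D[P]).$$

Combining Theorems 3.4 and 4.2 identifies exactly whose payoffs must be disclosed for a learning equilibrium to exist.

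**Corollary 4.3.** *A perfectly rational algorithm on $(D,Q)$ exists if and only if $Q$ meets every directed cycle of $D$. In particular, with all payoffs private, one exists if and only if $D$ is acyclic. Both statements also hold for weak rationality.*

### 4.2 Rational Interleaving

The second algorithm preserves the behavior of a given base algorithm $\mathcal B$, such as fictitious play or regret matching. We allow $\mathcal B$ to use each agent's own payoff function. Fix $\varepsilon\in(0,1)$ and separated sets $J_1,\dots,J_{K'}$ that contain each agent exactly $b'$ times, where $K'/b'=\kappa(D)$. Rational Interleaving (R-I) is a local version of random dictatorship (Gibbard, 1977).

**Exploration Sub-Phase.** The agents play every joint action once. Each agent $i$ then announces a profile $f^i$ at which it received its highest payoff, spelling out the index of $f^i$ in binary with its first two actions. An invalid announcement is read as the default profile.

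**Exploitation Sub-Phase.** On a fixed set of rounds of density $\varepsilon$, the agents cycle through $J_1,\dots,J_{K'}$. In a round assigned to $J_k$, for each $i\in J_k$, the members of $\Gamma_i$ play their parts of $f^i$. These instructions are consistent because $J_k$ is separated. The remaining agents play their defaults. In all other rounds the agents run $\mathcal B$, using only the history of those rounds.

**Theorem 4.4.** *On every network $D$, Algorithm R-I is $\kappa(D)/\varepsilon$-rational, and its self-play reproduces that of $\mathcal B$ on a set of rounds of density $1-\varepsilon$. If $\mathcal B$ is fictitious play, then R-I is $\varepsilon$-convergent.*

So, under the hypotheses of Theorem 3.5, the best ratio of an $\varepsilon$-convergent algorithm lies between $(1-\varepsilon)\kappa(D)/\varepsilon$ and $\kappa(D)/\varepsilon$.

## 5 Examples

Table 1 lists both parameters when all payoffs are private.

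| Network on $n$ agents | Optimal ratio $\vec\chi$ | Convergence coefficient $\kappa$ |
|---|---|---|
| Directed ring | $n/(n-1)$ | $n/\lfloor n/2\rfloor$ |
| Undirected ring, $n\ge3$ | $n/\lfloor n/2\rfloor$ | $n/\lfloor n/3\rfloor$ |
| Undirected tree of maximum degree $\Delta\ge1$ | $2$ | $\Delta+1$ |
| Complete bipartite graph | $2$ | $n$ |
| Complete graph | $n$ | $n$ |

*Table 1. Exact values for standard networks.*

For a vertex-transitive network, averaging over automorphisms shows that each parameter is $n$ divided by the size of a largest admissible set. In a tree, greedy coloring from the root gives $\Delta+1$ separated classes, and a vertex of maximum degree together with its neighbors requires that many. In a complete bipartite graph, no two agents form a separated set.

If every in-degree is at most $d$, color the agents in order with $d+1$ colors, each avoiding the colors of its earlier in-neighbors. Every arc within a color class then points backward, so $\vec\chi\le d+1$. In general, computing the optimal ratio is NP-hard, because this is true of the fractional chromatic number (Lund and Yannakakis, 1994).

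A star, such as a platform with $n-1$ users, shows how far apart the results can be. The optimal ratio is $2$ for any number of users. Publishing the platform's payoff function lowers it to $1$. Keeping all payoffs private and requiring $\varepsilon$-convergence raises it to about $n/\varepsilon$.

## 6 Conclusion

Under imperfect monitoring, the least incentive to abandon a learning algorithm is the fractional dichromatic number of the influence network. Taking turns attains it, and neither advance knowledge of one's own payoffs nor mediation improves on it. Requiring convergence to the stage-game equilibrium brings in a different and possibly much larger parameter.

Three questions remain. First, Theorem 3.1 uses large action sets. Some growth is necessary, since uniformly random play is $m$-rational when agents have at most $m$ actions, but we have not determined the optimum for fixed $m$. Second, we have not determined the optimal weak ratio among algorithms whose average payoffs oscillate forever. Third, our treatment of public agents uses advance disclosure and correlated punishment, and we make no claim without those assumptions.

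## 7 Impact Statement

This work is theoretical. It tells the designer of a multi-agent system how much incentive to deviate is unavoidable, and which disclosures remove it. The guarantees concern incentives only and do not imply that the resulting play is socially efficient.

## Appendix A. Proof of Lemma 3.3

Label the cycle $1\to2\to\dots\to\ell\to1$, and let $M=\mathbb F_p^{\ell}$. Draw the following independently and uniformly:

- a secret $\sigma\in M$;
- keys $r_g\in M$, one for each $g\in\mathbb F_p$;
- an index $\gamma\in\mathbb F_p$;
- vectors $\alpha_2,\dots,\alpha_\ell\in M$.

For $j\ge2$, let $h_j=(\alpha_j,\langle\alpha_j,\sigma\rangle)$. This pair determines the set

$$H_j=\{z\in M:\langle\alpha_j,z\rangle=\langle\alpha_j,\sigma\rangle\},$$

which contains $\sigma$. The types are

$$\theta_1=\big(\sigma,(r_g)_{g\in\mathbb F_p}\big),\qquad \theta_2=\big(h_2,\gamma,(r_g)_{g\ne\gamma}\big),\qquad \theta_j=h_j\quad(j\ge3).$$

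Agent 1 plays a pair $(g,m)\in\mathbb F_p\times M$. Each agent $j\ge2$ plays some $a_j\in M$. The winning conditions are as follows.

- Agent 1 wins if and only if $m=\sigma+r_g$ and $a_\ell\ne\sigma$.
- Agent 2 wins if and only if $g\ne\gamma$ and, in addition, $m-r_g\notin H_2$ or $a_2=m-r_g$.
- Agent $j\ge3$ wins if and only if $a_{j-1}\notin H_j$ or $a_j=a_{j-1}$.

Each condition depends only on the agent's type, its action and its predecessor's action. In particular, the condition for agent 2 uses $r_g$ only when $g\ne\gamma$. Set

$$a_1^*=(\gamma,\sigma+r_\gamma),\qquad a_j^*=\sigma\quad(j\ge2).$$

*Some agent loses.* Suppose all win. The condition for agent 1 gives $m-r_g=\sigma\in H_2$, so the condition for agent 2 gives $a_2=\sigma$. Since $\sigma\in H_j$ for every $j$, induction gives $a_\ell=\sigma$. This contradicts the condition for agent 1.

*Security of agent 1.* Given $(\sigma,\theta_{-1})$, the key $r_\gamma$ is uniform. Hence $\sigma+r_\gamma$ is independent of $(\sigma,\theta_{-1})$. The index $\gamma$ is already part of $\theta_{-1}$. So, given $(\theta_{-1},a_1^*)$, the secret is uniform on $H_2\cap\dots\cap H_\ell$. This nonempty affine subspace is defined by $\ell-1$ equations in $\ell$ unknowns, so it has at least $p$ points. When playing $a_1^*$, agent 1 loses only if $a_\ell=\sigma$. For fixed $a_\ell$, this has conditional probability at most $1/p$.

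*Security of agent 2.* The pair $(\theta_{-2},a_2^*)$ determines $\sigma$ and all the keys, and it is independent of $(\gamma,\alpha_2)$. Fix $(g,m)$ and let $z=m-r_g$. When playing $\sigma$, agent 2 loses only if $g=\gamma$, or if $z\ne\sigma$ and $\langle\alpha_2,z-\sigma\rangle=0$. Each of these events has conditional probability at most $1/p$.

*Security of agent $j\ge3$.* The pair $(\theta_{-j},a_j^*)$ determines $\sigma$ and is independent of $\alpha_j$. When playing $\sigma$, agent $j$ loses only if $a_{j-1}\ne\sigma$ and $\langle\alpha_j,a_{j-1}-\sigma\rangle=0$. This has conditional probability at most $1/p$. ∎

## Appendix B. Proof of Theorem 3.1

Write $\chi=\vec\chi(D[P])$. Let $(w_i)_{i\in P}$ satisfy (2) for the acyclic subsets of $P$, and let $\mathcal C$ be the set of directed cycles of $D[P]$.

*The games.* Place an independent copy of the contest of Lemma 3.3 on each $C\in\mathcal C$, using a common prime $p$. An agent's type, action and action $a_i^*$ each have one component for every cycle through it. Add to each action a bit that affects nothing, so that $|A_i|\ge2$, and set this bit to $0$ in $a_i^*$.

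Let $W_i=1$ when $i$ wins on every cycle of $\mathcal C$ through it. Agents on no such cycle always win. For $\eta>0$, let $\mathcal G_\theta$ have payoffs

$$\mathcal R_i(a)=W_i(\theta_i,a)+\eta .$$

These are finitely many games on $D$, with common action sets. The payoffs of public agents are constant, so they reveal nothing about $\theta$.

The copies are independent, so conditioning on data from other copies does not change (3) within a copy. By a union bound, the combined contest is $\delta$-secure with $\delta=2|\mathcal C|/p$.

*Self-play.* At any joint action, every cycle of $\mathcal C$ contains a loser. The private winners therefore form an acyclic set, and (2) gives $\sum_{i\in P}w_i\mathcal R_i(a)\le1+\eta\chi$. Hence, for every $\theta$, every $\mathcal A$ and every $T$,

$$\sum_{i\in P}w_i\,U_i^T(\mathcal A,\mathcal A)\le1+\eta\chi.\tag{4}$$

*Deviation.* Fix $i\in P$, and let it play $a_i^*$ in every round of $\mathcal G_\theta$. If messages are allowed, let it always send one fixed message. Let $\omega$ collect all the randomness used by the other agents and the mediator. It is independent of $\theta$.

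Each $j\neq i$ has a payoff function determined by $\theta_j$. By induction on $t$, the others' observations, messages and actions in round $t$ are therefore functions of $(\theta_{-i},a_i^*,\omega)$. This holds even if they know their payoff functions from the start. Conditioning on this triple fixes $a_{-i}^t$, so (3) shows that $i$ wins in round $t$ with probability at least $1-\delta$. Thus

$$\mathbb E_\theta\,U_i^T(a_i^*,\mathcal A)\ge1-\delta.\tag{5}$$

*Comparison.* Let $\rho=\chi(1-\delta)/(1+\eta\chi)$. Choose $p$ large and $\eta$ small enough that $\rho>\max\{c,0\}$. By (4) and (5),

$$\sum_{i\in P}w_i\,\mathbb E_\theta\Big[U_i^T(a_i^*,\mathcal A)-\rho\,U_i^T(\mathcal A,\mathcal A)\Big]\ge0 .$$

So, for each $T$, some pair $(i,\theta)$ has ratio at least $\rho$. There are finitely many pairs, so one of them works for infinitely many $T$. For that pair the upper limit in (1) exceeds $c$.

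Both (4) and (5) were derived round by round, so they also hold for discounted averages. If the averages against constant actions converge, we may take the limit in (5) and lower limits in (4). The same comparison then bounds the weak ratio. ∎

## Appendix C. Proof of Theorem 3.4

Fix a directed cycle $C$ in $D[P]$. Give every agent the actions $\{0,1\}$, and give the agents outside $C$ constant payoffs. We use two kinds of payoff function on $C$.

- A *$\beta$-stubborn* agent receives $2$ for playing $\beta$ and $1$ otherwise.
- A *copier* has a favorite action. It receives $3$ if it and its predecessor both play the favorite, $2$ if both play the other action, and $1$ if they differ.

Suppose $\mathcal A$ is weakly $1$-rational. Say that an agent *settles* on $\beta$ if the expected frequency with which it plays $\beta$ tends to one. A $\beta$-stubborn agent can guarantee $2$, so it settles on $\beta$ in self-play. Any private agent can *imitate* another payoff function by running $\mathcal A$ on simulated payoffs. Play then has the law of self-play in the modified game.

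We claim that if at least one agent of $C$ is $\beta$-stubborn, and every other agent of $C$ is $\beta$-stubborn or a copier, then all of $C$ settles on $\beta$. We use induction on the number of copiers. The case of no copiers was just shown.

Let $j$ be a copier, and let $u\in\{2,3\}$ be its payoff when it and its predecessor both play $\beta$. By the induction hypothesis, $j$ earns $u$ in the limit by imitating a $\beta$-stubborn agent. So the lower limit of its self-play payoff is at least $u$. If its predecessor settles on $\beta$, this forces $j$ to settle on $\beta$, since a mismatch pays only $1$. Going around $C$ from a stubborn agent proves the claim.

Now let all agents of $C$ be copiers. Choose an arc $i\to j$ of $C$, and let $i$ favor $0$ and $j$ favor $1$. By the claim, each of them earns $3$ by imitating an agent that is stubborn on its favorite action. So both must earn $3$ in self-play. The payoff of $i$ then requires $i$ to settle on $0$, while the payoff of $j$ requires $i$ to settle on $1$. This is a contradiction. ∎

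## Appendix D. Proof of Theorem 3.5

For each $k\in N$, fix a spanning tree of $D$ directed away from $k$. Let $\pi_k(j)$ be the parent of $j\ne k$ in this tree. Every agent has action set $N\cup\{0\}$.

Put $W_j(a)=1$ if $a_j\in\{0,j\}$ and every in-neighbor of $j$ plays $j$. Otherwise put $W_j(a)=0$. Define

$$B_j(a)=\begin{cases}3&\text{if }a_j=k\in N\setminus\{j\}\text{ and }a_{\pi_k(j)}=k,\\2&\text{if }a_j=0,\\1&\text{otherwise.}\end{cases}$$

For $\eta>0$, let $\mathcal G$ be the game on $D$ with payoffs $\mathcal R_j=W_j+\eta B_j$.

*Winners are separated.* Suppose $i\ne j$ both win. A common in-neighbor would have to play both $i$ and $j$. If $i$ were an in-neighbor of $j$, it would have to play $j$ and also an action in $\{0,i\}$. The reverse case is symmetric. Hence $\Gamma_i\cap\Gamma_j=\emptyset$.

*Self-play.* For agent $k$, action $k$ is strictly dominated by $0$. Once action $k$ has been removed for $\pi_k(j)$, it pays agent $j$ exactly $\eta$, whereas $0$ pays at least $2\eta$. Descending each tree therefore removes all nonzero actions. So $\mathcal G$ is solvable with $e=(0,\dots,0)$.

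Every agent has an in-neighbor, so nobody wins at $e$. Let $w$ satisfy (2) for the separated sets. By $\varepsilon$-convergence,

$$\sum_iw_i\liminf_TU_i^T(\mathcal A,\mathcal A)\le\limsup_T\sum_iw_iU_i^T(\mathcal A,\mathcal A)\le\varepsilon+3\eta\,\kappa(D).\tag{6}$$

*Deviation.* Obtain $\mathcal G^i$ from $\mathcal G$ by replacing the payoff of $i$ with $1+\mathbf 1[a_i=i]$. In $\mathcal G^i$, first remove all other actions of agent $i$. Next, for each $k\in N\setminus\{i\}$, remove action $k$ for every agent by descending the tree of $k$ as before; agent $i$ has already lost it.

Each $j\ne i$ now has only the actions $0$ and $i$, and $W_j=0$ on all remaining profiles. Descend the tree of $i$. Once $\pi_i(j)$ has only action $i$ left, action $i$ pays $j$ the amount $3\eta$ and action $0$ pays $2\eta$. So $\mathcal G^i$ is solvable with outcome $(i,\dots,i)$, at which $W_i=1$.

In $\mathcal G$, agent $i$ can run $\mathcal A$ on the payoffs that it would receive in $\mathcal G^i$. Play then has the law of self-play in $\mathcal G^i$, so the lower limit of its true average payoff is at least $1-\varepsilon$. Weak $c$-rationality and (6) give

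$$(1-\varepsilon)\,\kappa(D)\le c\,\big(\varepsilon+3\eta\,\kappa(D)\big).$$

Letting $\eta\to0$ completes the proof. ∎

## Appendix E. Proof of Lemma 4.1

Consider the turn of $i$ in slot $k$ during self-play. Each private in-neighbor $j$ of $i$ is either passive or earlier in the order, so it plays $x_j^k$. Agent $i$ therefore evaluates $\bar{\mathcal R}_i(\cdot,x_{-i}^k)$ and chooses a maximizer.

For the second claim, let $Z$ be the set of agents in $I_k\setminus\{i\}$ that have a directed path to $i$ inside $I_k$. Since $I_k$ is acyclic, $i$ is not an in-neighbor of any $j\in Z$. So each in-neighbor of $j\in Z$ is public, or passive, or an earlier member of $Z$, and it follows R-TT.

Exploration continues regardless of violations. By induction along the order, every $j\in Z$ therefore receives the same payoffs on its turn as in self-play, and chooses $x_j^k$. Every private in-neighbor of $i$ either lies in $Z$ or is passive and chooses its default. ∎

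## Appendix F. Proof of Theorem 4.2

No violation occurs in self-play. The average payoff of each agent $i\in N$ therefore converges to

$$V_i=\frac1K\sum_{k=1}^K\mathcal R_i(x^k,y)>0 .$$

Suppose agent $i$ deviates. No other agent then commits a violation. Let $g_t$ be the realized payoff of $i$ if round $t$ is outside the punishment phase. Otherwise, let $g_t$ be its conditional expected payoff given the past. The past determines the phase, so $\mathbb Eg_t$ is the expected payoff in round $t$. We show that, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tg_t\le\frac Kb\,V_i.\tag{7}$$

**Case 1: $i$ is public.** Since $y$ is a product distribution with factor $y_i$, we have $V_i\ge v_i$. A path without a violation is the self-play path, with average $V_i$. On a path with a violation, $g_t\le v_i$ for all large $t$. In both cases the upper limit is at most $V_i$.

**Case 2: $i$ is private and never commits a violation.** If $i\notin I_k$, then $i$ plays its default throughout slot $k$. The private agents therefore choose and play $x^k$, and the average payoff of $i$ in this slot tends to $\bar{\mathcal R}_i(x^k)$.

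If $i\in I_k$, then $i$ plays a single action $a_i$ in all exploitation rounds of slot $k$. By Lemma 4.1, its average payoff in this slot tends to $\bar{\mathcal R}_i(a_i,x_{-i}^k)\le\bar{\mathcal R}_i(x^k)$. Averaging over the slots, the upper limit is at most $V_i$.

**Case 3: $i$ is private and commits a violation.** After finitely many rounds, play cycles through the $b$ slots in which $i$ is active. In such a slot $k$, Lemma 4.1 shows that each private in-neighbor $j$ plays $x_j^k$. The public agents draw a fresh sample from $y$, independently of the current action of $i$. Hence $g_t\le\bar{\mathcal R}_i(x^k)$, again by Lemma 4.1. Since payoffs are positive, the upper limit is at most

$$\frac1b\sum_{k:\,i\in I_k}\bar{\mathcal R}_i(x^k)\le\frac1b\sum_{k=1}^K\bar{\mathcal R}_i(x^k)=\frac Kb\,V_i .$$

This proves (7). The $g_t$ are bounded, so the reverse Fatou lemma gives

$$\limsup_{T\to\infty}U_i^T(\mathcal A',\text{R-TT})\le\frac Kb\,V_i=\vec\chi(D[P])\,V_i .$$

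Thus R-TT is $\vec\chi(D[P])$-rational. For $P\ne\emptyset$, Theorem 3.1 shows that no smaller ratio is possible. For $P=\emptyset$, taking $\mathcal A'=\mathcal A$ shows that no ratio is below $1$. ∎
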